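\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\cp}{\stackrel{p}{\longrightarrow}}
\newcommand{\cd}{\stackrel{D}{\longrightarrow}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sign}{sign}

\title{A short proof of the asymptotic properties of penalized robust
estimators in logistic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Penalized $M$-estimators with a bounded loss give logistic regression fits
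that are sparse and resist outliers. Bianco, Boente and Chebi (2019) proved
that these estimators are strongly consistent in fixed dimension, found their
rates and limit laws, and deduced the oracle property for SCAD and MCP. We give
a short, self-contained proof of this chain of results, based on two exact
identities. The first splits the empirical loss into a term that increases along
every ray from the true parameter and a mixture of residual sums over
half-spaces. It yields consistency with no analysis of the risk at infinity,
and under a weaker condition on the covariates. The second exhibits the
estimator as the solution of a quadratic LASSO problem with a perturbed score,
so that the limit laws follow from the central limit theorem in $\R^p$. It also
gives the limiting probability of selecting the true model, which shows that one
secondary claim of the original paper needs an extra hypothesis.
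\end{abstract}

\section{Introduction}

When only a few of the recorded covariates matter, a penalty allows one to
estimate and to select variables in a single step. Common choices are the LASSO
of Tibshirani (1996), the SCAD penalty of Fan and Li (2001) and the MCP of Zhang
(2010). In logistic regression one also wants protection against atypical
observations. Bianco and Yohai (1996) obtained it by bounding the deviance, and
Croux and Haesbroeck (2003) added weights to control leverage points.

Bianco, Boente and Chebi (2019), henceforth BBC, combined the two devices and
proposed the Sign penalty. Their main result is a chain of theorems: strong
consistency (their Theorem 4.1), rates of convergence (4.2), consistent variable
selection (5.1(b)), limit laws (5.3, 5.4 and 5.6) and the oracle property (5.7).
A journal version and an extension to growing dimension appeared as Bianco
\textsl{et al.} (2022, 2023). We have not examined those two texts, and all our
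numbering and comments refer to the 2019 preprint.

The difficulty is that the loss is neither convex nor coercive, and the penalty
is not smooth. For consistency, BBC prove Fisher-consistency, bound a
VC-subgraph index, apply a uniform law of large numbers from van de Geer (2000),
and exclude an infimum at infinity through a lemma adapted from Bianco and Yohai
(1996). For the non-normal limit laws, they prove finite-dimensional convergence
and stochastic equicontinuity of the rescaled criterion, and then use two
theorems of Kim and Pollard (1990). This argument is run three times, for
different penalties and scales.

General theorems do not remove this work. Knight and Fu (2000) treat least
squares, while Rocha \textsl{et al.} (2009) and Hjort and Pollard (2011) rely on
a convex loss. More recently, Hejn\'y \textsl{et al.} (2025) allowed non-convex
losses, but they require a convex penalty and assume that the estimator is
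bounded in probability. They too obtain the limit law from an argmin theorem for
processes, and they need a further argument for the selected model.

In this paper the two hard steps are replaced by identities. Identity
\eqref{eq:split} gives consistency directly on the sample, so the population
risk never appears. Identity \eqref{eq:exact} writes the estimation error as a
fixed continuous function of $p+1$ random numbers. All three limit theorems, and
the probability of selecting the true model, are read off from it. Two
elementary lemmas take the place of the two auxiliary theorems and six lemmas in
BBC. From probability theory we use only the strong law of large numbers, the
central limit theorem, the Borel--Cantelli lemma, the Slutsky and continuous
mapping theorems in Euclidean space, and Hoeffding's inequality.

The ingredients have precedents. Writing a proper loss as a mixture of threshold
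losses goes back at least to Schervish (1989). Radial monotonicity of the
population risk is used by Mei \textsl{et al.} (2018). Counting the subsets cut
out by half-spaces and taking a union bound is classical (Cover, 1965; Vapnik
and Chervonenkis, 1971). Inverting a linearized optimality condition is the
method of Robinson (1980), which King and Rockafellar (1993) developed for
statistical estimation. For the rate, selection and oracle steps we keep the
standard arguments of Fan and Li (2001) and BBC, and shorten them by deriving
all three from one gradient bound.

Sections \ref{sec:prelim} and \ref{sec:est} fix the notation. Section
\ref{sec:cons} states the results on consistency and rates, and Section
\ref{sec:dist} those on selection and limit laws. Section \ref{sec:concl}
concludes, and the Appendix contains the proofs.

\section{Preliminaries: the model and the loss}\label{sec:prelim}

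Let $(y_i,x_i)$, $i\ge1$, be independent copies of $(y,x)\in\{0,1\}\times\R^p$,
where $p$ is fixed, $\PP(y=1\mid x)=F(x^\top\beta_0)$ and $F(t)=e^t/(1+e^t)$. As
in BBC, $\rho:[0,\infty)\to\R$ is always bounded, differentiable and
nondecreasing, with derivative $\psi$, and $w\ge 0$ is a weight function. Put
$G(t)=\int_0^t\psi(-\log u)\,du$ and
\begin{gather*}
\phi(y,t)=y\,\rho(-\log F(t))+(1-y)\,\rho(-\log[1-F(t)])+G(F(t))+G(1-F(t)),\\
L_n(\beta)=\frac1n\sum_{i=1}^n\phi(y_i,x_i^\top\beta)\,w(x_i).
\end{gather*}
Since $F'=F(1-F)$, differentiation gives
\begin{equation}\label{eq:deriv}
\frac{\partial\phi}{\partial t}(y,t)=[F(t)-y]\,\nu(t),
\end{equation}
where
\begin{equation}\label{eq:nu}
\nu=(1-F)\,\psi(-\log F)+F\,\psi(-\log[1-F])
=\bigl\{\rho(-\log[1-F])-\rho(-\log F)\bigr\}'\ \ge 0.
\end{equation}
The limit laws involve the matrices
\[
\bA=\E\bigl[(F'\nu)(x^\top\beta_0)\,w(x)\,xx^\top\bigr],\qquad
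\bB=\E\bigl[(F'\nu^2)(x^\top\beta_0)\,w^2(x)\,xx^\top\bigr].
\]
When finite, they are positive semidefinite and have the same null space. We
write $\|\cdot\|$ for the Euclidean norm and for the associated operator norm.

\section{Robust penalized estimators}\label{sec:est}

The estimator is any measurable choice of
\[
\hb_n\in\argmin_{\beta\in\R^p}\ \{L_n(\beta)+I_{\lambda_n}(\beta)\},
\]
and $h_n=\hb_n-\beta_0$ denotes its error. The parameter $\lambda_n\ge0$ may be
random. For random $r_n$, the symbols $O_\PP(r_n)$ and $o_\PP(r_n)$ mean
$r_nO_\PP(1)$ and $r_no_\PP(1)$.

Three families of penalties serve as examples. The Sign penalty is
$I_\lambda(\beta)=\lambda\|\beta\|_1/\|\beta\|$, with $I_\lambda(0)=0$. The
LASSO, Ridge and Elastic Net have the form
\begin{equation}\label{eq:mix}
I_\lambda(\beta)=\lambda\Bigl\{(1-\alpha)\sum_{\ell=1}^pJ_\ell(|\beta_\ell|)
+\alpha\|\beta\|_1\Bigr\},\qquad 0\le\alpha\le1,\quad J_\ell\in C^1,\quad
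J_\ell'(0)=0.
\end{equation}
Finally, SCAD and MCP are sums $\sum_\ell J_\lambda(|\beta_\ell|)$ with
$J_\lambda(0)=0$. For SCAD, $J'_\lambda(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\}$
with $a>2$, and for MCP, $J'_\lambda(t)=(\lambda-t/a)_+$ with $a>0$. Both satisfy
\begin{equation}\label{eq:scad}
0\le J_\lambda(t)\le\lambda t,\qquad
J_\lambda(t)\ge\lambda t/2\ \text{ for } t\le\min(1,a)\lambda,\qquad
J_\lambda\text{ is constant on }[a\lambda,\infty).
\end{equation}

We order the coordinates so that $\beta_{0,\ell}\neq0$ exactly when $\ell\le k$.
For $z\in\R^p$, the first $k$ coordinates form $z_A$ and the others form $z_B$.
The corresponding blocks of a matrix are written $\bA_{11}$, $\bA_{21}$ and so on.

\section{Consistency and order of convergence}\label{sec:cons}

\subsection{Assumptions}

We keep the hypotheses of BBC, with their labels.
\begin{itemize}
\item[\textbf{R1}] $\psi$ is continuous and bounded, and $\rho(0)=0$.
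\item[\textbf{R2}] $\psi>0$ on $(0,c)$ for some $c\ge\log2$.
\item[\textbf{R3}] $\rho\in C^2$, and both $\psi$ and $\psi'$ are bounded.
\item[\textbf{H1}] $\PP(x^\top u=0)=0$ whenever $u\ne0$.
\item[\textbf{H2}] $0\le w\le1$ and $\PP(w(x)>0)>0$.
\item[\textbf{H3}] $w(x)\|x\|^2$ is integrable.
\item[\textbf{H4}] $\bA$ is invertible, so that $\bA$ and $\bB$ are positive
definite.
\end{itemize}
In place of \textbf{H1} we shall need only the following consequence of
\textbf{H1} and \textbf{H2}.
\begin{itemize}
\item[\textbf{H1}$'$] $\PP(w(x)\,x^\top u\ne0)>0$ whenever $u\ne0$.
\end{itemize}

\begin{remark}
Unlike \textbf{H1}, condition \textbf{H1}$'$ allows discrete designs. It is the
identifiability condition under which BBC prove Fisher-consistency. It cannot be
dropped: if it fails for $u$, then $L_n$ is almost surely constant in the
direction $u$.
\end{remark}

\subsection{Consistency and rate of convergence}

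The next two statements contain Theorems 4.1 and 4.2 of BBC.

\begin{theorem}\label{th:cons}
Assume \textbf{R1}, \textbf{R2}, \textbf{H1}$'$ and \textbf{H2}, and let the
penalty be nonnegative. If $I_{\lambda_n}(\beta_0)\to0$ almost surely, then
$\hb_n\to\beta_0$ almost surely. The same implication holds for convergence in
probability.
\end{theorem}

For the rates we use a Lipschitz condition.
\begin{itemize}
\item[\textbf{P1}] On some ball around $\beta_0$,
$|I_\lambda(\beta)-I_\lambda(\beta')|\le K\lambda\|\beta-\beta'\|_1$, where
neither the ball nor $K$ depends on $\lambda$.
\end{itemize}

\begin{theorem}\label{th:rate}
Assume \textbf{R3}, \textbf{H2}--\textbf{H4} and $\hb_n\cp\beta_0$.
\begin{itemize}
\item[(a)] Under \textbf{P1}, $\|h_n\|=O_\PP(n^{-1/2}+\lambda_n)$.
\item[(b)] Let $I_{\lambda_n}(\beta)=\sum_\ell J_{\lambda_n}(|\beta_\ell|)$ with
$J_{\lambda_n}\ge0$ and $J_{\lambda_n}(0)=0$. Let $\mathcal D$ be a fixed
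neighbourhood of $\{|\beta_{0,\ell}|:\ell\le k\}$. Suppose that $J_{\lambda_n}$
is twice differentiable on $\mathcal D$ with probability tending to one, and
that $\sup_{\mathcal D}|J''_{\lambda_n}|\cp0$. Then
$\|h_n\|=O_\PP(n^{-1/2}+a_n)$, where
$a_n=\max_{\ell\le k}|J'_{\lambda_n}(|\beta_{0,\ell}|)|$.
\end{itemize}
\end{theorem}

\begin{remark}
If $I_{\lambda_n}(\beta_0)\to0$ almost surely, the proof of Theorem
\ref{th:cons} shows that, eventually, the criterion is larger at every point
outside a fixed ball than at $\beta_0$. Hence a minimizer exists for large $n$
when the penalty is lower semicontinuous, as all our examples are.
\end{remark}

\section{Asymptotic distribution results}\label{sec:dist}

From now on $k\ge1$. Let $\mathcal A=\{1,\dots,k\}$ be the true model and
$\mathcal A_n=\{\ell:\hb_{n,\ell}\ne0\}$ the selected one.

\subsection{Variable selection property}

Let $\beta^{(-\ell)}$ be $\beta$ with its $\ell$th coordinate set to zero. The
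following is condition (14) of BBC, slightly weakened.
\begin{itemize}
\item[\textbf{P2}] For each $C>0$ there is $K_C>0$ such that, with probability
tending to one,
\[
I_{\lambda_n}(\beta)-I_{\lambda_n}(\beta^{(-\ell)})\ge K_C\lambda_n|\beta_\ell|
\quad\text{for all $\ell>k$ and }\|\beta-\beta_0\|\le C/\sqrt n .
\]
\end{itemize}

\begin{theorem}\label{th:sel}
Assume \textbf{R3}, \textbf{H2}, \textbf{H3}, \textbf{P2} and
$\sqrt n\,h_n=O_\PP(1)$.
\begin{itemize}
\item[(a)] Let $\lambda_n=b/\sqrt n$, and suppose that the assumptions are
uniform in $b$, in the sense that $K_C$ does not depend on $b$ and
$\sup_{b>0}\limsup_n\PP(\sqrt n\|h_n\|>C)\to0$ as $C\to\infty$. Then for each
$\tau>0$ there is $b>0$ such that $\PP(\hb_{n,B}=0)\ge1-\tau$ for all large $n$.
\item[(b)] If $\sqrt n\,\lambda_n\cp\infty$, then $\PP(\hb_{n,B}=0)\to1$.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:P2}
By \eqref{eq:scad}, SCAD and MCP satisfy \textbf{P2} with $K_C=1/2$ when
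$\sqrt n\lambda_n\cp\infty$. The LASSO satisfies it with $K_C=1$. So does the
Sign penalty, with $K_C=1/(2\|\beta_0\|)$: for $\ell>k$, the derivative of
$\|\beta\|_1/\|\beta\|$ with respect to $|\beta_\ell|$ is
$\|\beta\|^{-1}-|\beta_\ell|\,\|\beta\|_1\|\beta\|^{-3}$, which tends to
$\|\beta_0\|^{-1}$ as $\beta\to\beta_0$. We thus recover Theorem 5.1 and
Corollary 5.2 of BBC, with one qualification. In part (a) their proof uses
uniformity in $b$, since it chooses $b$ after $C$, but their statement omits it.
Remark \ref{rem:counter} shows that part (a) is false without it.
\end{remark}

\subsection{Asymptotic distribution}

One local form covers both the Sign penalty and the family \eqref{eq:mix}.
\begin{itemize}
\item[\textbf{P3}] On an open neighbourhood of $\beta_0$,
$I_\lambda(\beta)=\lambda\{f(\beta)+\kappa(\beta)\|\beta_B\|_1\}$, where $f$ and
$\kappa\ge0$ are fixed $C^1$ functions.
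\end{itemize}
Put $g=\nabla f(\beta_0)$ and $\kappa_0=\kappa(\beta_0)$. Under \textbf{H4}, for
$s\in\R^p$ and $\mu\ge0$, define
\begin{equation}\label{eq:T}
Q_{s,\mu}(z)=s^\top z+\tfrac12z^\top\bA z+\mu\|z_B\|_1,\qquad
T(s,\mu)=\argmin_{z\in\R^p}Q_{s,\mu}(z),
\end{equation}
and let $\Pi s=s_B-\bA_{21}\bA_{11}^{-1}s_A$.

\begin{theorem}\label{th:law}
Assume \textbf{R3}, \textbf{H2}--\textbf{H4}, \textbf{P3} and $\hb_n\cp\beta_0$,
and let $W\sim N_p(0,\bB)$.
\begin{itemize}
\item[(a)] If $\sqrt n\,\lambda_n\cp b\in[0,\infty)$, then
$\sqrt n\,h_n\cd T(W+bg,\,b\kappa_0)$.
\item[(b)] If $\lambda_n\cp0$ and $\sqrt n\,\lambda_n\cp\infty$, then
$h_n/\lambda_n\cp T(g,\kappa_0)$.
\item[(c)] In case (a), if $k<p$, both $\PP(\hb_{n,B}=0)$ and
$\PP(\mathcal A_n=\mathcal A)$ converge to
\[
\pi(b)=\PP\bigl(\|\Pi(W+bg)\|_\infty\le b\kappa_0\bigr)<1 .
\]
\end{itemize}
\end{theorem}

\begin{remark}
For the Sign penalty take $f=\|\beta_A\|_1/\|\beta\|$ and $\kappa=1/\|\beta\|$,
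so that
\[
g=\frac{\sign(\beta_0)}{\|\beta_0\|}-\frac{\|\beta_0\|_1}{\|\beta_0\|^3}\,\beta_0,
\qquad\kappa_0=\frac1{\|\beta_0\|}.
\]
For \eqref{eq:mix} take $\kappa=\alpha$ and
$f=(1-\alpha)\sum_\ell J_\ell(|\beta_\ell|)+\alpha\|\beta_A\|_1$, which is $C^1$
near $\beta_0$ because $J'_\ell(0)=0$. Then
$g_\ell=\{(1-\alpha)J'_\ell(|\beta_{0,\ell}|)+\alpha\}\sign(\beta_{0,\ell})$. In
both cases $g^\top z+\kappa_0\|z_B\|_1$ is the function that BBC denote by
$z^\top q(z)$. Hence (a) contains their Theorems 5.3 and 5.4, (b) their Theorem
5.6, and (c) their Corollary 5.5. Here we read two statements as their proofs
require: the factor $\frac12$ in front of $z^\top\bA z$ is missing from their
Theorem 5.3, and $\lambda_n\cp0$ is left implicit in their Theorem 5.6.
\end{remark}

\begin{remark}\label{rem:counter}
If $\|\Pi g\|_\infty<\kappa_0$, then $\pi(b)\to1$ as $b\to\infty$. Otherwise some
coordinate of the normal vector $\Pi(W+bg)$ has mean at least $b\kappa_0$ in
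absolute value, and $\pi(b)\le1/2$ for every $b$. So, in the setting of Theorem
\ref{th:law}, the conclusion of Theorem \ref{th:sel}(a) holds if and only if
$\|\Pi g\|_\infty<\kappa_0$. For the LASSO this is the irrepresentable condition
of Zhao and Yu (2006), Zou (2006) and Rocha \textsl{et al.} (2009). For convex
penalties, a formula of type (c) is given by Hejn\'y \textsl{et al.} (2025).

The condition can fail. Take $\rho(t)=1-e^{-t}$, $w\equiv1$,
$\beta_0=(1,2,0)^\top$ and $x=(\xi_1,\xi_2,3\xi_1+\xi_3)^\top$, with independent
standard normal $\xi_j$. Then \textbf{R1}--\textbf{R3} and
\textbf{H1}--\textbf{H4} hold. By Theorems \ref{th:cons} and \ref{th:rate}, the
LASSO and Sign estimators with $\lambda_n=b/\sqrt n$ are root-$n$ consistent for
each $b$. Since $\bA_{21}=(3,0)\bA_{11}$, we have $|\Pi g|=3g_1$, which equals
$3\kappa_0$ for the LASSO and $6\kappa_0/5$ for the Sign penalty. Therefore
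$\lim_n\PP(\hb_{n,B}=0)\le1/2$ for all $b$. This contradicts Theorem 5.1(a) and
Corollary 5.2(a) of BBC as they are stated. None of their other theorems depends
on these two claims.
\end{remark}

The last theorem is Theorem 5.7 of BBC. Its corollary is the oracle property.

\begin{theorem}\label{th:oracle}
Assume \textbf{R3}, \textbf{H2} and \textbf{H3}, that $\bA_{11}$ is invertible,
that $\hb_n\cp\beta_0$ and that $\PP(\hb_{n,B}=0)\to1$. Suppose that the gradient
of $\beta_A\mapsto I_{\lambda_n}(\beta_A,0)$ is $o_\PP(n^{-1/2})$, uniformly on a
fixed ball around $\beta_{0,A}$. Then
\begin{equation}\label{eq:oracle}
\sqrt n\,(\hb_{n,A}-\beta_{0,A})\cd
N_k\bigl(0,\bA_{11}^{-1}\bB_{11}\bA_{11}^{-1}\bigr).
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:oracle}
Assume \textbf{R1}--\textbf{R3}, \textbf{H1}$'$ and \textbf{H2}--\textbf{H4}. For
SCAD or MCP with $\lambda_n\cp0$ and $\sqrt n\,\lambda_n\cp\infty$, we have
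$\PP(\mathcal A_n=\mathcal A)\to1$, and \eqref{eq:oracle} holds.
\end{corollary}

\section{Concluding remarks}\label{sec:concl}

Two features of the problem account for the simplification. First, the loss is
affine in the response. Once the residuals are separated off, every remaining
summand grows as $\beta$ moves away from $\beta_0$ along a ray. Distant
parameters then need no separate treatment, which is also why \textbf{H1} can be
relaxed. Second, under \textbf{P3} the criterion agrees to first order, at its
minimizer, with a convex function of the form \eqref{eq:T}. The two minimizers
are therefore equal, and not merely close. This is why a single identity gives
both the limit law and the probability of exact zeros.

\appendix
\numberwithin{equation}{section}
\section{Appendix: Proofs}

Throughout, $w_i=w(x_i)$, $t_i=x_i^\top\beta_0$ and $e_i=y_i-F(t_i)$.

\subsection{Proof of Theorem \ref{th:cons}}

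We use the inequality of Hoeffding (1963): if $Z_1,\dots,Z_n$ are independent and
centred, and each takes values in an interval of length one, then
$\PP(|n^{-1}\sum_iZ_i|>\tau)\le2e^{-2n\tau^2}$ for all $\tau>0$.

\begin{lemma}\label{lem:half}
Under \textbf{H2},
$\displaystyle U_n=\sup_{\beta\in\R^p,\,s\in\R}
\Bigl|\frac1n\sum_{i=1}^nw_ie_i\ind_{\{x_i^\top\beta>s\}}\Bigr|\to0$ almost surely.
\end{lemma}

\begin{proof}
The signs ($-$, $0$ or $+$) of $n$ affine functions divide $\R^d$ into at most
$(2n+1)^d$ convex cells. This is clear for $n=0$ or $d=0$. The $n$th function, if
it is not constant, splits only those cells of the previous ones that meet its
zero hyperplane, and each of them into at most three parts. By induction there are
at most $(2n-1)^d+2(2n-1)^{d-1}\le(2n+1)^d$ cells.

Apply this to the functions $(\beta,s)\mapsto x_i^\top\beta-s$. Given the
covariates, $U_n$ is a maximum of at most $(2n+1)^{p+1}$ absolute averages, and
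Hoeffding's inequality applies to each of them. Hence
$\PP(U_n>\tau)\le2(2n+1)^{p+1}e^{-2n\tau^2}$, which is summable in $n$ for every
$\tau>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cons}]
By \eqref{eq:nu}, $\nu$ is continuous and $\int_\R\nu=2\|\rho\|_\infty$. Moreover
$\nu(t)>0$ for $t\ne0$, because one of $-\log F(t)$ and $-\log[1-F(t)]$ then lies
in $(0,\log2)$. So the continuous function
\[
\Delta(t,r)=\int_t^{t+r}[F(s)-F(t)]\,\nu(s)\,ds
\]
is positive for $r\ne0$ and grows as $r$ moves away from $0$ on either side.
Integrating \eqref{eq:deriv}, with $F(s)-y_i=[F(s)-F(t_i)]-e_i$, gives for
$\beta=\beta_0+h$
\begin{equation}\label{eq:split}
L_n(\beta)-L_n(\beta_0)=\frac1n\sum_{i=1}^nw_i\,\Delta(t_i,x_i^\top h)
-\int_\R\frac1n\sum_{i=1}^nw_ie_i
\bigl[\ind_{\{x_i^\top\beta>s\}}-\ind_{\{t_i>s\}}\bigr]\nu(s)\,ds .
\end{equation}
The integral is at most $4\|\rho\|_\infty U_n$ in absolute value, for every
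$\beta$. It remains to bound the first sum from below.

The null spaces of $V=\E[w(x)\ind_{\{\|x\|\le M\}}xx^\top]$ decrease with $M$,
and by \textbf{H1}$'$ their intersection is $\{0\}$. So we can fix $M$ and
$\gamma>0$ such that all eigenvalues of $V$ exceed $2\gamma^2$. By the strong law,
almost surely the sample version $V_n$ of $V$ has the same property for large $n$.

Fix $\epsilon>0$ and let
$m=\min\{\Delta(t,\pm\gamma\epsilon):|t|\le M\|\beta_0\|\}>0$. If
$\|h\|\ge\epsilon$, $u=h/\|h\|$ and $\|x_i\|\le M$, then
\[
\Delta(t_i,x_i^\top h)\ \ge\ m\,\ind_{\{|x_i^\top u|\ge\gamma\}}
\ \ge\ \frac m{M^2}\bigl[(x_i^\top u)^2-\gamma^2\bigr].
\]
The other summands are nonnegative, so the first sum in \eqref{eq:split} is at
least $m(u^\top V_nu-\gamma^2)/M^2$. With Lemma \ref{lem:half}, this gives
\[
\liminf_{n\to\infty}\ \inf_{\|h\|\ge\epsilon}\{L_n(\beta_0+h)-L_n(\beta_0)\}
\ \ge\ \frac{m\gamma^2}{M^2}>0\qquad\text{almost surely.}
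\]
On the other hand, $L_n(\hb_n)-L_n(\beta_0)\le I_{\lambda_n}(\beta_0)$, by
minimality and because the penalty is nonnegative. If $I_{\lambda_n}(\beta_0)\to0$
almost surely, then $\|h_n\|<\epsilon$ eventually, almost surely. If
$I_{\lambda_n}(\beta_0)\cp0$, then $\PP(\|h_n\|<\epsilon)\to1$.
\end{proof}

\subsection{Proof of Theorem \ref{th:rate}}

The next lemma is all that the remaining proofs need to know about $L_n$.

\begin{lemma}\label{lem:grad}
Assume \textbf{R3}, \textbf{H2} and \textbf{H3}, and let $S_n=\nabla L_n(\beta_0)$.
Then $\sqrt n\,S_n\cd W\sim N_p(0,\bB)$. Moreover, for any nonnegative
$\delta_n\cp0$ there are $\eta_n\cp0$ such that
\begin{equation}\label{eq:grad}
\|\nabla L_n(\beta_0+h)-S_n-\bA h\|\le\eta_n\|h\|\qquad
\text{whenever }\|h\|\le\delta_n .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:deriv}, $S_n=-n^{-1}\sum_iw_ie_i\nu(t_i)x_i$ is an average of i.i.d.\
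centred vectors with covariance $\bB$, which gives the first claim.

By \textbf{R3} and \eqref{eq:nu}, the function
$\chi=\partial^2\phi/\partial t^2=F'\nu+(F-y)\nu'$ is bounded and continuous. The
Hessian $\nabla^2L_n(\beta)=n^{-1}\sum_iw_i\chi(y_i,x_i^\top\beta)x_ix_i^\top$ has
mean $\bA$ at $\beta_0$. Take
$\eta_n=\sup_{\|h\|\le\delta_n}\|\nabla^2L_n(\beta_0+h)-\bA\|$, so that
\eqref{eq:grad} holds by integration along a segment. For fixed $\delta>0$, on the
event $\{\delta_n\le\delta\}$,
\[
\eta_n\le\|\nabla^2L_n(\beta_0)-\bA\|+\frac1n\sum_{i=1}^nw_i\|x_i\|^2
\sup_{|r|\le\delta\|x_i\|}|\chi(y_i,t_i+r)-\chi(y_i,t_i)| .
\]
By the strong law, the right side converges to the mean of one term of the sum.
That mean tends to $0$ with $\delta$, by \textbf{H3} and dominated convergence.
\end{proof}

Unless stated otherwise, we use \eqref{eq:grad} with $\delta_n=\|h_n\|$. Under
\textbf{H4}, $\zeta>0$ denotes the least eigenvalue of $\bA$.

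\begin{proof}[Proof of Theorem \ref{th:rate}]
Integrating \eqref{eq:grad} from $\beta_0$ to $\hb_n$ gives
\[
L_n(\hb_n)-L_n(\beta_0)\ge-\|S_n\|\,\|h_n\|+\tfrac12(\zeta-\eta_n)\|h_n\|^2 .
\]
With probability tending to one, we also have
\[
I_{\lambda_n}(\hb_n)-I_{\lambda_n}(\beta_0)\ge-c_n\|h_n\|-o_\PP(1)\|h_n\|^2 .
\]
In case (a) this follows from \textbf{P1}, with $c_n=K\sqrt p\,\lambda_n$. In case
(b) it holds with $c_n=\sqrt k\,a_n$: drop the nonnegative terms with $\ell>k$,
and apply Taylor's formula at $|\beta_{0,\ell}|$ to the others. By minimality, the
two left sides have a nonpositive sum. Hence
$\{\zeta/2-o_\PP(1)\}\|h_n\|\le\|S_n\|+c_n$, and $\|S_n\|=O_\PP(n^{-1/2})$.
\end{proof}

\subsection{Proofs of the results in Section \ref{sec:dist}}

\begin{proof}[Proof of Theorem \ref{th:sel}]
Fix $C$ and use \eqref{eq:grad} with $\delta_n=C/\sqrt n$. On the ball
$\|\beta-\beta_0\|\le\delta_n$, the norm of $\nabla L_n$ is at most
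$\Gamma_n=\|S_n\|+(\|\bA\|+\eta_n)\delta_n=O_\PP(n^{-1/2})$, a bound that does not
involve the penalty. If $\hb_n$ lies in this ball, so does $\hb_n^{(-\ell)}$ for
each $\ell>k$. On the event in \textbf{P2}, minimality then gives
\[
K_C\lambda_n|\hb_{n,\ell}|\le I_{\lambda_n}(\hb_n)-I_{\lambda_n}(\hb_n^{(-\ell)})
\le L_n(\hb_n^{(-\ell)})-L_n(\hb_n)\le\Gamma_n|\hb_{n,\ell}| .
\]
Therefore
\[
\PP(\hb_{n,B}\ne0)\le\PP(\sqrt n\|h_n\|>C)
+\PP(\sqrt n\,\Gamma_n\ge K_C\sqrt n\,\lambda_n)+o(1).
\]
Choose $C$ so that the first term is small for large $n$, in case (a)
simultaneously for all $b$. The second term is small for large $b$ in case (a),
and tends to zero in case (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:law}]
The function $Q_{s,\mu}$ is strictly convex and coercive, so $T$ is well defined.
It has three elementary properties.
\begin{itemize}
\item[(i)] $T(cs,c\mu)=c\,T(s,\mu)$ for $c>0$, since
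$Q_{cs,c\mu}(cz)=c^2Q_{s,\mu}(z)$.
\item[(ii)] $T$ is continuous. Indeed, comparison with $z=0$ gives
$\|T(s,\mu)\|\le2\|s\|/\zeta$, and if $(s_j,\mu_j)\to(s,\mu)$, every limit point
of $T(s_j,\mu_j)$ minimizes $Q_{s,\mu}$.
\item[(iii)] $T(s,\mu)_B=0$ if and only if $\|\Pi s\|_\infty\le\mu$. Indeed, up to
a constant, minimizing over $z_A$ leaves $(\Pi s)^\top z_B+\mu\|z_B\|_1$ plus a
positive definite quadratic form in $z_B$.
\end{itemize}
With probability tending to one, $\hb_n$ lies in the neighbourhood in \textbf{P3}.
On this event put
\[
\mu_n=\lambda_n\kappa(\hb_n),\qquad
s_n=\nabla L_n(\hb_n)-\bA h_n
+\lambda_n\bigl\{\nabla f(\hb_n)+\|\hb_{n,B}\|_1\nabla\kappa(\hb_n)\bigr\},
\]
and consider $(L_n+I_{\lambda_n})(\beta_0+z)-Q_{s_n,\mu_n}(z)$ for $z$ near $h_n$.
This difference is a $C^1$ function plus
$\lambda_n[\kappa(\beta_0+z)-\kappa(\hb_n)]\,\|z_B\|_1$. The last term is
differentiable at $z=h_n$, because the bracket vanishes there, and its gradient is
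$\lambda_n\|\hb_{n,B}\|_1\nabla\kappa(\hb_n)$. By the choice of $s_n$, the
difference has gradient zero at $h_n$. Since $\hb_n$ minimizes
$L_n+I_{\lambda_n}$, it follows that
$Q_{s_n,\mu_n}(z)\ge Q_{s_n,\mu_n}(h_n)-o(\|z-h_n\|)$ as $z\to h_n$. A convex
function with this property is minimal at $h_n$, so
\begin{equation}\label{eq:exact}
h_n=T(s_n,\mu_n).
\end{equation}
As \textbf{P3} implies \textbf{P1}, Theorem \ref{th:rate}(a) and \eqref{eq:grad}
give
\[
s_n=S_n+\lambda_ng+o_\PP(n^{-1/2}+\lambda_n),\qquad
\mu_n=\lambda_n\{\kappa_0+o_\PP(1)\}.
\]
Thus $\sqrt n\,(s_n,\mu_n)\cd(W+bg,b\kappa_0)$ in case (a), and
$(s_n,\mu_n)/\lambda_n\cp(g,\kappa_0)$ in case (b). Both claims follow from
\eqref{eq:exact}, (i) and (ii).

For (c), by \eqref{eq:exact} and (iii), $\hb_{n,B}=0$ exactly when
$\sqrt n\,(\|\Pi s_n\|_\infty-\mu_n)\le0$. This variable converges in distribution
to $\|\Pi(W+bg)\|_\infty-b\kappa_0$. Since $\bB$ is positive definite and $\Pi$ is
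onto, $\Pi W$ has a positive density on $\R^{p-k}$. So the limit has no atom at
$0$, and $\PP(\hb_{n,B}=0)\to\pi(b)<1$. Finally,
$\PP(\mathcal A\subset\mathcal A_n)\to1$ by consistency.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:oracle}]
With probability tending to one, $\hb_{n,B}=0$ and $\hb_{n,A}$ is interior to the
ball in the statement. The first-order condition in $\beta_A$ then gives
$\{\nabla L_n(\hb_n)\}_A=o_\PP(n^{-1/2})$, and \eqref{eq:grad} becomes
\[
\bA_{11}h_{n,A}=-S_{n,A}+o_\PP(n^{-1/2})+o_\PP(\|h_{n,A}\|).
\]
Since $\bA_{11}$ is invertible, this shows first that $h_{n,A}=O_\PP(n^{-1/2})$,
and then that $\sqrt n\,h_{n,A}=-\bA_{11}^{-1}\sqrt n\,S_{n,A}+o_\PP(1)$. Lemma
\ref{lem:grad} gives \eqref{eq:oracle}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:oracle}]
By \eqref{eq:scad}, $I_{\lambda_n}(\beta_0)\le\lambda_n\|\beta_0\|_1\cp0$, so
Theorem \ref{th:cons} gives $\hb_n\cp\beta_0$. In particular
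$\PP(\mathcal A\subset\mathcal A_n)\to1$. With probability tending to one,
$J_{\lambda_n}$ is constant on $[\min_{\ell\le k}|\beta_{0,\ell}|/2,\infty)$.
Hence Theorem \ref{th:rate}(b) gives $\sqrt n\,h_n=O_\PP(1)$, and the gradient
condition of Theorem \ref{th:oracle} holds. By Remark \ref{rem:P2} and Theorem
\ref{th:sel}(b), $\PP(\hb_{n,B}=0)\to1$. Theorem \ref{th:oracle} now applies.
\end{proof}

\section*{References}
\small
\begin{description}
\item Bianco, A. M., Boente, G. \& Chebi, G. (2019). Penalized robust estimators
in logistic regression with applications to sparse models. arXiv:1911.00554.

\item Bianco, A. M., Boente, G. \& Chebi, G. (2022). Penalized robust estimators
in sparse logistic regression. \textsl{TEST}, \textbf{31}, 563--594.

\item Bianco, A. M., Boente, G. \& Chebi, G. (2023). Asymptotic behaviour of
penalized robust estimators in logistic regression when dimension increases. In
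\textsl{Robust and Multivariate Statistical Methods}. Springer.

\item Bianco, A. M. \& Yohai, V. J. (1996). Robust estimation in the logistic
regression model. \textsl{Lecture Notes in Statistics}, \textbf{109}, 17--34.
Springer.

\item Cover, T. M. (1965). Geometrical and statistical properties of systems of
linear inequalities with applications in pattern recognition. \textsl{IEEE
Transactions on Electronic Computers}, \textbf{14}, 326--334.

\item Croux, C. \& Haesbroeck, G. (2003). Implementing the Bianco and Yohai
estimator for logistic regression. \textsl{Computational Statistics \& Data
Analysis}, \textbf{44}, 273--295.

\item Fan, J. \& Li, R. (2001). Variable selection via nonconcave penalized
likelihood and its oracle properties. \textsl{Journal of the American Statistical
Association}, \textbf{96}, 1348--1360.

\item Hejn\'y, I., Wallin, J. \& Bogdan, M. (2025). Asymptotic distribution of
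low-dimensional patterns induced by non-differentiable regularizers under general
loss functions. arXiv:2506.12621.

\item Hjort, N. L. \& Pollard, D. (2011). Asymptotics for minimisers of convex
processes. arXiv:1107.3806.

\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random
variables. \textsl{Journal of the American Statistical Association}, \textbf{58},
13--30.

\item Kim, J. \& Pollard, D. (1990). Cube root asymptotics. \textsl{Annals of
Statistics}, \textbf{18}, 191--219.

\item King, A. J. \& Rockafellar, R. T. (1993). Asymptotic theory for solutions in
statistical estimation and stochastic programming. \textsl{Mathematics of
Operations Research}, \textbf{18}, 148--162.

\item Knight, K. \& Fu, W. (2000). Asymptotics for lasso-type estimators.
\textsl{Annals of Statistics}, \textbf{28}, 1356--1378.

\item Mei, S., Bai, Y. \& Montanari, A. (2018). The landscape of empirical risk
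for nonconvex losses. \textsl{Annals of Statistics}, \textbf{46}, 2747--2774.

\item Robinson, S. M. (1980). Strongly regular generalized equations.
\textsl{Mathematics of Operations Research}, \textbf{5}, 43--62.

\item Rocha, G. V., Wang, X. \& Yu, B. (2009). Asymptotic distribution and
sparsistency for $\ell_1$-penalized parametric M-estimators with applications to
linear SVM and logistic regression. arXiv:0908.1940.

\item Schervish, M. J. (1989). A general method for comparing probability
assessors. \textsl{Annals of Statistics}, \textbf{17}, 1856--1879.

\item Tibshirani, R. (1996). Regression shrinkage and selection via the lasso.
\textsl{Journal of the Royal Statistical Society, Series B}, \textbf{58},
267--288.

\item van de Geer, S. (2000). \textsl{Empirical Processes in M-Estimation}.
Cambridge University Press.

\item Vapnik, V. N. \& Chervonenkis, A. Ya. (1971). On the uniform convergence of
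relative frequencies of events to their probabilities. \textsl{Theory of
Probability and its Applications}, \textbf{16}, 264--280.

\item Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax
concave penalty. \textsl{Annals of Statistics}, \textbf{38}, 894--942.

\item Zhao, P. \& Yu, B. (2006). On model selection consistency of Lasso.
\textsl{Journal of Machine Learning Research}, \textbf{7}, 2541--2563.

\item Zou, H. (2006). The adaptive lasso and its oracle properties.
\textsl{Journal of the American Statistical Association}, \textbf{101},
1418--1429.
\end{description}

\end{document}
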